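# LONG STEPS FOR SUFFICIENT WEIGHTED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sufficient linear weighted complementarity problems with $n$ pairs of variables, handicap $\kappa$, arbitrary nonnegative weights, and a given strictly feasible point. We propose a corrector–predictor method whose cost is governed by the number of turns of the path it follows. Let $\Phi=\min\{\sqrt n(1+\kappa)^{2/3},\,n\sqrt{1+\kappa}\}$, and let $\Lambda$ be a logarithmic measure of the weights, the starting point and the required accuracy. If some polygonal line with $T$ segments follows the same path in a neighborhood of width $D\ge1$, the method stops after $O(nT(\Phi\log(n+\kappa+D)+\log\Lambda))$ iterations. It always stops after $O(n^2(\Phi\log(n+\kappa+\chi)+\log\Lambda))$ iterations, where $\chi$ depends only on the matrices. In this bound the weights, the starting point and the accuracy enter only through a double logarithm. The count is also $O(\Phi\Lambda)$. The method uses none of $\kappa,\chi,T,D$. An iteration inverts at most three Newton matrices and solves $O(\log(n+\kappa+1))$ systems with them.

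**Key words.** weighted complementarity, sufficient matrix, interior-point method, straight line complexity

**AMS subject classifications.** 90C51, 90C33

## 1. Introduction

A linear weighted complementarity problem (wCP) asks for nonnegative vectors $x,s$ that satisfy linear equations and have a prescribed componentwise product $w\ge0$. Potra introduced it in [13] as a model for Fisher markets and weighted centering. In [14] he extended it to the sufficient matrices of Cottle et al. [3], which by Väliaho's theorem [17] are the $P_*(\kappa)$ matrices of Kojima et al. [9]. From a strictly feasible point with product vector $c=x^0s^0$, his corrector–predictor method reaches $\|xs-w\|\le\varepsilon$ in

$$O\left(\frac{t_0+\|c-w\|}{\min c}\,(1+\kappa)\,\log\frac{t_0+\|c-w\|}{\varepsilon}\right),\qquad t_0=\frac{e^Tc}{n},\tag{1.1}$$

iterations, without knowledge of $\kappa$ [14, Theorem 3.4 and Corollary 3.5]. Other search directions for this problem have been studied since; see for example [2].

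The first factor of (1.1) can be exponential in the size of the data. For linear programs and monotone complementarity problems, the quality of the starting point can be moved inside a logarithm [7, 5]. The second factor was recently improved for $w=0$. Ma, Végh and Vladu [10] reduce the gap by a constant factor in $O(\min\{\sqrt n(1+\kappa),n^{9/8}\sqrt{1+\kappa}\})$ Newton steps. E.-Nagy and Végh [6] replace $\kappa$ by its best value under row scaling, at the price of an outer ellipsoid method.

The third factor charges for the whole length of the path, including the parts on which nothing happens. In linear programming this can be avoided. Vavasis and Ye [18] bounded the number of iterations in terms of the matrix alone, and Dadush et al. [4] made the bound invariant under scaling. Monteiro and Tsuchiya [11] obtained a related bound, doubly logarithmic in the accuracy, for a plain predictor–corrector method. Allamigeon et al. [1] gave a method that is within a polynomial factor of every method following the central path by line segments.

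Three obstacles separate these results from sufficient wCPs. Primal and dual directions are not orthogonal. Variables may decay like the square root of the path parameter. Finally, the equations $x_is_i=w_i$ with $w_i>0$ stay nonlinear to the end, and the weights may lie on many scales.

We overcome these obstacles with one algorithm, under the assumptions of [14]. Theorem 3.3 and Corollary 3.4 give the three bounds stated in the abstract. We know of no published bounds of the first two kinds for sufficient wCPs. The factor $\Phi$ is at most the factor of [10], although our iterations use logarithmically many solves. When the first factor of (1.1) is much smaller than $\sqrt n$, that bound can still be the better one.

The main observation is that $\log(x/s)$ is almost linear in the logarithm of the path parameter, with integer slopes, outside a small number of intervals. Our long predictor extrapolates with these slopes. We count the exceptional intervals in two ways, adapting the singular value argument of [1] and the crossing events of [18, 4]. The two-part path is in the spirit of target following [7]. High-order predictors for sufficient problems appear in [16], and Newton steps in logarithmic coordinates in [12]. The first estimate in the proof of Lemma 2.1 is a variant of Kellogg's eigenvalue bound [8].

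**Conventions.** Products, quotients, inequalities and scalar functions of vectors are componentwise. The vector of ones is $e$, $\|\cdot\|$ is the Euclidean norm, and $[x;s]$ is $x$ stacked on $s$. An index $j\le 2n$ has the partner $\bar j=j\pm n$. The numbers $u_j+u_{\bar j}$ and $u_ju_{\bar j}$ are the *pair sums* and *pair products* of $u$. An $n$-vector is repeated twice when it is combined with a $2n$-vector. The vector $u_{\mathcal B}$ agrees with $u$ on $\mathcal B$ and vanishes elsewhere. Arithmetic, including elementary functions and rounding, is exact. Constants in $O(\cdot)$ are absolute.

## 2. Weighted linear complementarity problems

The mixed wCP is

$$xs=w,\qquad Ax+Bs+Cy=d,\qquad x,s\ge0,\tag{2.1}$$

where $A,B\in\mathbb R^{(n+m)\times n}$ and $C\in\mathbb R^{(n+m)\times m}$ has full column rank. Eliminating $y$ as in [14] turns the linear equations into $Qx+Rs=a$, with $Q,R\in\mathbb R^{n\times n}$. We write $z=[x;s]$ and $\mathcal L=\operatorname{Ker}[Q,R]$. The set of positive solutions of $Qx+Rs=a$ is $\mathcal F^0$. Throughout, the problem is sufficient and a point $z^0\in\mathcal F^0$ is given.

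### 2.1. Sufficiency

Put

$$K=\sqrt{1+4\kappa},\qquad p=nK^2,\qquad G=\min\{\sqrt n,K^{1/3}\},$$

so that $\Phi\le\sqrt nKG\le3\Phi$. We write $X\lesssim Y$ for $X\le(2p)^{O(1)}Y$.

The $P_*(\kappa)$ property states that $e^T(uv)^-\le K^2e^T(uv)^+$ for all $[u;v]\in\mathcal L$. It implies

$$[u;v]\in\mathcal L,\quad uv\le g-g',\quad g,g'\ge0\quad\Longrightarrow\quad e^Tg'\le K^2e^Tg.\tag{2.2}$$

Indeed, $e^Tg'\le e^Tg+(K^2-1)e^T(uv)^+$ and $(uv)^+\le g$. In particular, if all pair products of a vector of $\mathcal L$ are at most $\lambda\ge0$, then they are all at least $-p\lambda$.

For $z>0$ define the Newton operator $N_zh=[\xi;\eta]$ by

$$\xi+\eta=h,\qquad [x\xi;s\eta]\in\mathcal L.$$

Since $4\xi\eta=h^2-(\xi-\eta)^2$, (2.2) gives

$$\|\sqrt{xs}\,N_zh\|\le K\|\sqrt{xs}\,h\|.\tag{2.3}$$

This estimate and $\dim\mathcal L\ge n$ show that $N_z$ is well defined and that $\dim\mathcal L=n$.

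By [14, Theorems 2.2 and 2.4], every positive vector is the product vector $xs$ of exactly one point of $\mathcal F^0$. By the implicit function theorem, this point depends analytically on its product vector.

### 2.2. Dependence on the weights

We estimate the radius of analyticity.

**Lemma 2.1.** *Suppose that a nonzero $[u;v]\in\mathcal L+\mathrm i\mathcal L$ satisfies $v_i=-d_i\exp(\mathrm i\vartheta_i)u_i$ for all $i$, with $d_i>0$ and $\vartheta_i$ real. Then $\|\vartheta\|\ge1/G$.*

*Proof.* We may assume that $\|\vartheta\|_\infty\le1$ and that the numbers $m_i=d_i|u_i|^2$ sum to one. Let $\varphi_i$ be an argument of $u_i$. For $\varphi\in[0,\pi)$, the real part of $\exp(\mathrm i\varphi)[u;v]$ lies in $\mathcal L$ and has pair products

$$q_i(\varphi)=-\tfrac12m_i\big(\cos\vartheta_i+\cos(2\varphi+2\varphi_i+\vartheta_i)\big).$$

Thus $q_i\le m_i\vartheta_i^2/4$, and $q_i>0$ on a set of measure at most $|\vartheta_i|$.

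The function $-\sum q_i$ is a constant larger than $1/4$ plus a sinusoid of period $\pi$. Hence $\sum q_i^+\ge1/(4K^2)$ on a set of measure at least $\pi/2$. This gives $\|\vartheta\|_1\ge\pi/2$, so $\|\vartheta\|\ge n^{-1/2}$. By subadditivity of the fourth root and Hölder's inequality, it also gives

$$\frac\pi2K^{-1/2}\le\sum_i\int_0^\pi(4q_i^+)^{1/4}d\varphi\le\sum_im_i^{1/4}|\vartheta_i|^{3/2}\le\|\vartheta\|^{3/2}.$$

Therefore $\|\vartheta\|\ge K^{-1/3}$. ∎

**Proposition 2.2.** *Let $z\in\mathcal F^0$ and $0<\mu\le\min xs$, and put $\|h\|_*=\|h\sqrt{xs/\mu}\|$. Suppose that $h\in\mathbb R^n$ and $\|h\|_*\le1/(8KG)$. Then the point $z(\theta)\in\mathcal F^0$ with product vector $xs(e+\theta h)$ has a Taylor series $z(e+\sum_{k\ge1}\zeta_k\theta^k)$ with $\|\zeta_k\|_*\le2^k$.*

*Proof.* Let $r\le1$ be the largest radius such that $z(\theta)$ extends holomorphically to $|\theta|<r$ with the arguments $\alpha=\arg x(\theta)$ and $\alpha'=\arg s(\theta)$ in $(-\pi/4,\pi/4)$. The imaginary part of $z(\theta)$ lies in $\mathcal L$ and has pair products

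$$xs\,|e+\theta h|\left(\sin^2\frac{\alpha+\alpha'}2-\sin^2\frac{\alpha-\alpha'}2\right).$$

Here $\|h\|_\infty\le1/8$ and $|\alpha+\alpha'|\le1.01|h|$. So (2.2) yields

$$\|\alpha-\alpha'\|_*\le2K\|h\|_*\le\frac1{4G},\qquad\|\alpha\|_*,\ \|\alpha'\|_*\le\frac14.\tag{2.4}$$

The real part $z'$ of $z(\theta)$ lies in $\mathcal F^0$ and has $x's'\le2xs$. Applying (2.2) to $z-z'$ gives $x^Ts'+s^Tx'\le3K^2x^Ts$. Since $|z(\theta)|\le2z'$, the function $z(\theta)$ is bounded.

Suppose that $r<1$. At each point of the circle $|\theta|=r$ the function has a limit point, which has nonzero entries and satisfies (2.4). By Lemma 2.1 with $\vartheta=\alpha'-\alpha$, the Newton matrix there is nonsingular. The implicit function theorem then extends $z(\theta)$ across the whole circle, with arguments still in $(-\pi/4,\pi/4)$. This is a contradiction, so $r=1$.

Write $\log(z(\theta)/z)=\sum_{k\ge1}\lambda_k\theta^k$. Parseval's identity for the imaginary part, together with (2.4), gives $\|\lambda_k\|_*\le1/2$. For $|\theta|\le1/2$ the logarithm therefore has norm at most $1/2$, and $\|z(\theta)/z-e\|_*\le1$. Cauchy's estimate finishes the proof. ∎

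### 2.3. The central path

Let $c=x^0s^0$, $\Omega=\max\{\max c,\max w\}$, and

$$\Lambda=\log\frac{4n\Omega}{\min\{\varepsilon,\min c\}}.\tag{2.5}$$

Dividing $z,a$ by $\sqrt\Omega$ and $w,\varepsilon$ by $\Omega$, we may assume that $\Omega=1$.

A *leg* is given by $b\in[0,1]^n$ and $t_{\min}\in(0,1)$. It consists of the points $z(t)\in\mathcal F^0$ with product vectors

$$\omega(t)=b+tf,\qquad f=e-b,\qquad t_{\min}\le t\le1.$$

Note that $\max\{te,b\}\le\omega(t)\le te+b$, and that $t/\omega(t)$ is nondecreasing.

Our path has two legs, which meet at $t=1$.

- The first has $t_{\min}=\frac12\min c$ and $b=(c-t_{\min}e)/(1-t_{\min})$. It begins at $z^0$ and is traversed with $t$ increasing.
- The second has $b=w$ and $t_{\min}=\exp(-2\Lambda)$. It is traversed with $t$ decreasing, and is the central path of [14] emanating from $z(1)$.

For the rest of this section, fix a leg and define

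$$\beta(t)=z(t)\sqrt{t/\omega(t)},\qquad\mathcal L_t=\{u/\beta(t):u\in\mathcal L\},\qquad\psi(t)=\log\frac{x(t)}{s(t)}.$$

Since $\beta_j\beta_{\bar j}=t$ for every $j$, the space $\mathcal L_t$ satisfies (2.2). By (2.3), any prescribed pair sums $h$ belong to exactly one vector of $\mathcal L_t$, and its norm is at most $K\|h\|$. The velocity $v=t\dot z/\beta\in\mathcal L_t$ has pair sums $f\sqrt{t/\omega}$. Hence $\|v\|\le\sqrt p$, and

$$t\dot\psi_i=(v_i-v_{\bar i})\sqrt{t/\omega_i},\qquad|t\dot\psi_i|\le2\sqrt{pt/\omega_i}.\tag{2.6}$$

**Lemma 2.3.** *Let $t'\le t$ and $\Delta=(z(t)-z(t'))/\beta(t)\in\mathcal L_t$. Then*

$$|\Delta_j\Delta_{\bar j}|\le p,\qquad|\Delta_j+\Delta_{\bar j}|\le2p\sqrt{t/\omega_j(t)},\qquad|\Delta_j|\le3p.$$

*Moreover, all entries of $z(t')/z(t)$ and $\beta(t')/\beta(t)$ lie in $[t'/(4pt),\,4p]$.*

*Proof.* By the inequality of arithmetic and geometric means, the pair products of $z(t)-z(t')$ are at most $(\sqrt{\omega(t)}-\sqrt{\omega(t')})^2\le te$. Now (2.2) gives the first bound. Expanding $\omega(t')=x(t')s(t')$ gives

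$$\Delta_j+\Delta_{\bar j}=\sqrt{t/\omega_j(t)}\,\big((1-t'/t)f_j+\Delta_j\Delta_{\bar j}\big),$$

and hence the second. The third follows from $|\Delta_j|\le|\Delta_j+\Delta_{\bar j}|+|\Delta_j\Delta_{\bar j}|^{1/2}$.

Since $\beta\le z$, we obtain $z(t')\le4p\,z(t)$, and then $\beta(t')\le4p\,\beta(t)$. Applying these bounds to the partners gives the lower bounds. ∎

### 2.4. Regular parameters

Let $\ell\ge C_0\log2p$ and $\rho=\exp(-\ell)$, where $C_0$ is a large absolute constant. Then $X\lesssim\rho^k$ implies $X\le\rho^{k'}$ for each of the finitely many pairs of exponents $k'<k$ used below.

**Definition 2.4.** At the parameter $t$, an index $j$ is *light* if $b_j\le\rho^8t$, and *heavy* if $b_j\ge\rho^{-8}t$. The parameter $t$ is *clear* if $t\le\rho^8$ and every index is light or heavy. It is *$\ell$-regular* if it is clear and

$$\|t\dot\psi(t)-\sigma\|_\infty\le\rho^{1/10}$$

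for some integer vector $\sigma$. Otherwise it is *$\ell$-irregular*. A set of parameters is *$\ell$-sparse* if the logarithms of any two of them differ by at least $10\ell$.

An $\ell$-sparse set contains at most $2n+1$ parameters that are not clear. The next lemma shows that a clear parameter is regular when $\mathcal L_t$ nearly splits along the variables that do not decay.

**Lemma 2.5.** *Let $t$ be clear, and let $\mathcal B$ be a set of light indices that contains no two partners. Suppose that*

*(i) for some $t'\le t$, we have $z_j(t')\le\rho z_j(t)$ for all light $j\notin\mathcal B$;*

*(ii) $\operatorname{dist}(u_{\mathcal B},\mathcal L_t)\le\sqrt\rho\,\|u\|$ for all $u\in\mathcal L_t$.*

*Then $t$ is $\ell$-regular.*

*Proof.* Let $\bar{\mathcal B}$ be the set of partners of $\mathcal B$, and let $\mathcal T$ be the set of remaining indices. We first show that

$$\operatorname{dist}(u_{\bar{\mathcal B}},\mathcal L_t)\lesssim\rho^{1/8}\|u\|\qquad\text{for all }u\in\mathcal L_t.\tag{2.7}$$

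Splitting the pair sums of $u$ writes it as a sum of two vectors of $\mathcal L_t$, each of norm at most $K\|u\|$. So it suffices to treat unit vectors of the following two kinds.

Suppose that the pair sums of $u$ vanish on $\mathcal T$. The vector $u-u_{\mathcal B}$ is within $\sqrt\rho$ of $\mathcal L_t$. Its pair products are $-u_j^2$ on $\mathcal T$ and zero elsewhere. Applying (2.2) to its projection onto $\mathcal L_t$ gives $\|u_{\mathcal T}\|\lesssim\rho^{1/4}$. This proves (2.7), because $u_{\bar{\mathcal B}}=u-u_{\mathcal B}-u_{\mathcal T}$.

Suppose that the pair sums of $u$ vanish outside $\mathcal T$. The vector $u+\rho^{-1/4}u_{\mathcal B}$ has norm at most $2\rho^{-1/4}$ and is within $\rho^{1/4}$ of $\mathcal L_t$. Projection therefore changes its pair products by $O(1)$. They are at most one on $\mathcal T$, and equal $-(1+\rho^{-1/4})u_j^2$ for $j\in\mathcal B$. By (2.2), $\|u_{\bar{\mathcal B}}\|=\|u_{\mathcal B}\|\lesssim\rho^{1/8}$. This completes the proof of (2.7).

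Take $\Delta$ as in Lemma 2.3, with $t'$ from (i). Then $\Delta_j=1+O(\rho)$ for light $j\notin\mathcal B$. By (ii) and (2.7), the vector

$$v'=\tfrac12(\Delta-\Delta_{\mathcal B}+\Delta_{\bar{\mathcal B}})$$

has distance $\lesssim\rho^{1/8}$ from $\mathcal L_t$. Its pair sums are $1+O(\rho)$ on light pairs, and $\lesssim\rho^4$ in absolute value on heavy pairs. The same is true of the velocity $v$. Hence $\|v-v'\|\lesssim\rho^{1/8}$.

By (2.6), up to an error $\lesssim\rho^{1/8}$, the number $t\dot\psi_i$ equals $\pm1$ on the pairs that meet $\mathcal B$, and $0$ on all other pairs. ∎

### 2.5. The number of turns

For $\Gamma\ge1$, let $S_j(\Gamma)$ be the least number of intervals in a partition of $[t_{\min},1]$ such that, on each of them, $z_j(t)$ is within a factor $\Gamma$ of a constant multiple of $1$, $\sqrt t$ or $t$. Put $S(\Gamma)=\sum_jS_j(\Gamma)\ge2n$.

For $D\ge1$, the neighborhood of width $D$ is

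$$\mathcal N(D)=\big\{(t,z)\in[t_{\min},1]\times\mathcal F^0:\ xs\ge\omega(t)/D,\ \ |xs-\omega(t)|\le D\sqrt{t\,\omega(t)}\big\}.$$

For $D=3$ it contains the neighborhoods $\|xs-\omega(t)\|\le\alpha t$, $\alpha\le2/3$, used in [14]. For $b=0$ it is the usual two-sided wide neighborhood. A polygonal line in $(t,z)$-space *follows the leg with width $D$* if it lies in $\mathcal N(D)$ and joins $t=t_{\min}$ to $t=1$.

**Proposition 2.6.** *If a polygonal line with $T$ segments follows the leg with width $D$, then $S(32p^2D^6)\le4nT$.*

*Proof.* Let $(t,\tilde z)\in\mathcal N(D)$. The pair products of $z(t)-\tilde z$ are at most $(\sqrt{\tilde x\tilde s}-\sqrt{\omega(t)})^2\le D^2te$, so they are at least $-pD^2t$. Expanding them gives

$$\tilde x/x(t)+\tilde s/s(t)\le(2+D+pD^2)e\le4pD^2e.$$

Since $\tilde x\tilde s\ge\omega(t)/D$, the points $\tilde z$ and $z(t)$ agree within a factor $4pD^3$.

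On a segment $\tilde z(t)$ with $t'\le t\le t''$, we have $\tilde z(t)\le\tilde z(t')+(t/t'')\tilde z(t'')$. Together with Lemma 2.3, this shows that $z_j(t)$ is within a factor $32p^2D^6$ of $\max\{z_j(t'),(t/t'')z_j(t'')\}$. Each segment thus accounts for at most two intervals for each $j$. ∎

**Theorem 2.7.** *If $\ell\ge C_0\log(2p\Gamma)$, every $\ell$-sparse set of $\ell$-irregular parameters has $O(S(\Gamma))$ elements.*

*Proof.* In this proof $\lesssim$ also absorbs powers of $\Gamma$. Fix optimal partitions. Discard the parameters that are not clear, and those within a factor $\rho^{-8}$ of an endpoint of an interval of some partition. This removes $O(S(\Gamma))$ elements.

For a remaining $t$, let $\mathcal B=\mathcal B(t)$ consist of the light indices that are approximated by a constant near $t$. Condition (i) of Lemma 2.5 holds with $t'=\rho^4t$. Light pairs have $\omega_j(t')\le2\rho^4\omega_j(t)$, so $\mathcal B$ contains no two partners. Therefore (ii) fails.

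Let $d(t,\lambda)$ be the largest dimension of a subspace of $\mathcal L_t$ on which

$$\|u-u_{\mathcal B}\|\le\lambda\|u_{\mathcal B}\|.\tag{2.8}$$

Choose an orthonormal basis of $\mathcal L_t$ that diagonalizes the form $\|u_{\mathcal B}\|^2$. Then $d(t,\lambda)$ is the number of basis vectors satisfying (2.8). If $d(t,\rho)=d(t,1/\rho)$, each basis vector has $\|u-u_{\mathcal B}\|\le\rho$ or $\|u_{\mathcal B}\|\le\rho$, which implies (ii). Hence

$$d(t,\rho)+1\le d(t,1/\rho).\tag{2.9}$$

Now let $t'<t$ be consecutive remaining parameters. Let $Z$ be the set of indices $j$ for which $[t',t]$ contains $b_j$ or an endpoint of the $j$th partition. Outside $Z$, the sets $\mathcal B(t)$ and $\mathcal B(t')$ agree. For $j\notin Z$ we have

$$\beta_j(t)\lesssim\beta_j(t')\ \text{ if }j\in\mathcal B(t),\qquad\beta_j(t')\lesssim\rho^5\beta_j(t)\ \text{ if }j\notin\mathcal B(t).$$

For light indices this follows from the partitions and $t'\le\rho^{10}t$. For heavy indices it follows from $z(t')\le4p\,z(t)$ and the definition of $\beta$.

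Take a subspace that attains $d(t',1/\rho)$, impose $u_Z=0$, and multiply by $\beta(t')/\beta(t)$. The result is a subspace of $\mathcal L_t$ on which (2.8) holds with some $\lambda\lesssim\rho^4$. With (2.9), this gives

$$d(t',\rho)+1\le d(t',1/\rho)\le d(t,\rho)+|Z|.$$

Sum these inequalities. Since $0\le d\le n$ and $\sum|Z|\le S(\Gamma)+2n$, the theorem follows. ∎

Our second count involves only the matrices. An *elementary vector* of a subspace is a nonzero vector of minimal support. Define

$$\chi=\max\left|\frac{u_lu'_j}{u_ju'_l}\right|\ge1,$$

where $u,u'$ range over the elementary vectors of $\mathcal L$, and $j,l$ over the indices lying in both supports. Like the optimized circuit imbalance of [4], $\chi$ is unchanged by scaling the variables. By Cramer's rule, $\chi=1$ if $[A,B,C]$ is totally unimodular. For rational data, $\log\chi$ is polynomial in the encoding length of $[A,B,C]$.

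We use the conformal decomposition [15]. Every vector $u$ of a subspace of $\mathbb R^{2n}$ is a sum of at most $2n$ elementary vectors whose nonzero entries have the signs of the corresponding entries of $u$.

**Theorem 2.8.** *If $\ell\ge C_0\log(2p\chi)$, every $\ell$-sparse set of $\ell$-irregular parameters has $O(n^2)$ elements.*

*Proof.* It suffices to count clear parameters $t$. Put $z^*=z(t_{\min})$ and $t_+=\rho^{-4}t$. Call a light index $j$ *finished* if $z_j^*>\rho z_j(t)$. Let

$$\mathcal B=\{j\text{ light}:\ \beta_j(t)\ge\rho\,\beta_j(t_+)\}.$$

Since $\beta_j\beta_{\bar j}=t$, this set contains no two partners. By Lemma 2.3, heavy indices have $\beta_j(t)\lesssim\rho^2\beta_j(t_+)$. Thus

$$\beta_l(t)\le\rho\,\beta_l(t_+)\qquad\text{for all }l\notin\mathcal B.\tag{2.10}$$

We *charge* $t$ to $(j,l)$ if $j$ is finished, $l\notin\mathcal B$, and either $j=l$ or some elementary vector $u$ of $\mathcal L_t$ has $|u_j|,|u_l|>\rho^2\|u\|_\infty$.

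*Each pair is charged $O(1)$ times.* For finished $j$ we have $z_j^*/(8p)\le\beta_j(t)\le z_j^*/\rho$. If $t$ is charged to $(j,l)$, then $\log\beta_l(t)$ therefore lies in an interval of length $\log\chi+O(\ell)=O(\ell)$ that does not depend on $t$. If $t'\le\rho^{10}t$ is charged to the same pair, then (2.10) at $t'$ and Lemma 2.3 give

$$\beta_l(t')\le4p\rho\,\beta_l(t)\le\sqrt\rho\,\beta_l(t).$$

So $\log\beta_l$ drops by at least $\ell/2$ between successive charges.

*An uncharged parameter is regular.* All finished indices lie in $\mathcal B$, so (i) of Lemma 2.5 holds with $t'=t_{\min}$. We prove (ii) by showing that $\operatorname{dist}(u_{\mathcal B},\mathcal L_t)\lesssim\rho\|u\|$.

The vector $\Delta=(z(t)-z^*)/\beta(t)\in\mathcal L_t$ has norm $\lesssim1$, and is at least $1/2$ on the unfinished light indices. A unit vector $u\in\mathcal L_t$ is the difference of $u+2\Delta$ and $2\Delta$, both nonnegative on these indices. By conformal decomposition, we may therefore assume that $u$ is elementary, nonnegative on the unfinished light indices, and has $\|u\|_\infty=1$.

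If $|u_l|\le\rho^2$ for all $l\notin\mathcal B$, we are done. Otherwise $|u_j|\le\rho^2$ for all finished $j$, because $t$ is uncharged. Hence

$$u_j\ge-\rho^2\qquad\text{for all light }j.\tag{2.11}$$

Consider $g=\rho^4(z(t_+)-z(t))/\beta(t)\in\mathcal L_t$. By Lemma 2.3,

$$|g_j|\lesssim1,\qquad|g_jg_{\bar j}|\le p\rho^4,\qquad|g_j|\lesssim\rho^2\ \text{ for heavy }j.$$

For light $j$, positivity of $z(t_+)$ gives $g_j\ge-2\rho^4$. For $j\in\mathcal B$ we have $z_{\bar j}(t_+)\ge\beta_{\bar j}(t_+)\ge\rho^{-3}\beta_{\bar j}(t)$, so $g_{\bar j}\ge\rho/2$.

These bounds and (2.11) give $-u_jg_{\bar j}\lesssim\rho^2$ for every $j$. The pair products of $u-\rho^{-2}g\in\mathcal L_t$ therefore satisfy

$$u_ju_{\bar j}+\rho^{-4}g_jg_{\bar j}-\rho^{-2}(u_jg_{\bar j}+u_{\bar j}g_j)\lesssim1.$$

By (2.2), their absolute values are also $\lesssim1$. Hence $u_jg_{\bar j}\lesssim\rho^2$ for every $j$. For $j\in\mathcal B$ this gives $u_j\lesssim\rho$. With (2.11), $\|u_{\mathcal B}\|\lesssim\rho$, as required. ∎

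## 3. A corrector–predictor algorithm with long steps

### 3.1. The algorithm

On the current leg, define

$$\|h\|_t=\|h\sqrt{\omega(t)/t}\|,\qquad\delta(t,z)=\|xs/\omega(t)-e\|_t.$$

Then $\|h\|_\infty\le\|h\|_t$, $\|hh'\|_t\le\|h\|_t\|h'\|_t$, and $\|tf/\omega(t)\|_t\le\sqrt n$.

Let $\nu(t,z)$ be the maximum of $1$ and the Frobenius norm of $N_z$, taken in coordinates that are orthonormal for $\|\cdot\|_t$. It is computable, and it bounds the operator norm of $N_z$. By (2.3),

$$\nu(t,z)\le2\sqrt p\qquad\text{whenever }\omega(t)/2\le xs\le2\omega(t).\tag{3.1}$$

The algorithm keeps a number $H\ge32n$ and a pair $(t,z)$ such that

$$z\in\mathcal F^0,\qquad\nu:=\nu(t,z)\le H,\qquad\delta(t,z)\le10^{-3}\nu^{-2}.\tag{3.2}$$

An iteration consists of the corrector, one of the two predictors, and a test.

**The corrector.** Let $|\log(t'/t)|\le H^{-4}$ and $h=\omega(t')/(xs)-e$. Then

$$\|h\|_t\le1.01\big(\delta(t,z)+2\sqrt nH^{-4}\big)\le1/(16\nu^2).$$

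The map $\zeta=[\xi;\eta]\mapsto N_z(h-\xi\eta)$ sends the ball $\|\zeta\|_t\le1/(4\nu)$ into itself, and has Lipschitz constant $1/4$ there. For every iterate starting from zero, $z(e+\zeta)$ lies in $\mathcal F^0$. At the fixed point it equals $z(t')$. So $\lceil5\log_2H\rceil$ applications give $z'\in\mathcal F^0$ with

$$\|z'/z(t')-e\|_t\le H^{-10}.\tag{3.3}$$

The corrected point $\bar z$ is the result for $t'=t$. It satisfies $\delta(t,\bar z)\le2H^{-10}$.

**The short predictor.** Put $M=\lceil3\log_2H\rceil$, and compute $\zeta_k=[\xi_k;\eta_k]$ from

$$\zeta_1=N_{\bar z}\Big(\frac{tf}{\bar x\bar s}\Big),\qquad\zeta_k=-N_{\bar z}\sum_{i=1}^{k-1}\xi_i\eta_{k-i}\quad(2\le k\le M).$$

These are the Taylor coefficients, relative to $\bar z$, of the point with product vector $\bar x\bar s+\theta tf$. Set

$$\gamma=\max\Big\{1,\max_{k\le M}\|\zeta_k\|_t^{1/k}\Big\},\qquad t^+=(1+\theta)t,\qquad z^+=\bar z\Big(e+\sum_{k=1}^M\zeta_k\theta^k\Big).$$

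Here $\theta=\pm1/(8\gamma)$ points toward the current target, and is shortened if it would pass it.

**The long predictor.** Let $t^+$ be the target. Choose $t'$ between $t$ and $t^+$ with $|\log(t'/t)|=H^{-4}$, and compute $z'$ as in (3.3). Let $\sigma$ be an integer vector nearest to

$$\frac{\log(x'/s')-\log(\bar x/\bar s)}{\log(t'/t)}.\tag{3.4}$$

Define the positive, possibly infeasible, point $\hat z$ by

$$\hat x\hat s=\omega(t^+),\qquad\hat x/\hat s=(\bar x/\bar s)\,(t^+/t)^\sigma.$$

Compute $\nu(t^+,\hat z)$, and obtain $z^+$ from the Newton equations

$$Qx^++Rs^+=a,\qquad x^+/\hat x+s^+/\hat s=2e.\tag{3.5}$$

**The test.** The prediction is *rejected* unless

$$z^+>0\quad\text{and}\quad\delta(t^+,z^+)\le H^{-4}.\tag{3.6}$$

If (3.6) holds, compute $\nu(t^+,z^+)$ and replace $(t,z)$ by $(t^+,z^+)$.

There is one exception. As soon as a computed value of $\nu$ exceeds $H$, the iteration is abandoned, $H$ is replaced by $H^2$, and the iteration is repeated from the same $(t,z)$.

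**Corrector–Predictor Algorithm**

1. On the first leg, set $(t,z)\leftarrow(t_{\min},z^0)$ and $H\leftarrow\max\{32n,\nu(t,z)\}$. Call Advance$(1)$.
2. On the second leg, call Advance$(t_{\min})$.
3. Return $z$.

**Procedure Advance$(\hat t)$**

- If $|\log(\hat t/t)|\le1$, perform iterations with the short predictor until $t=\hat t$.
- Otherwise, perform an iteration with the long predictor and target $\hat t$. If the prediction is rejected, call Advance$(\sqrt{t\hat t})$ and then Advance$(\hat t)$.

### 3.2. The computational complexity of the algorithm

The test preserves (3.2), because $H^{-2}\le10^{-3}$. So does the change of leg, because $\omega(1)=e$ on both legs. By (3.1), $H$ is squared only when $H<2\sqrt p$. Hence $H\le32p$ throughout, and at most $\log_2K=O(\Phi)$ iterations are abandoned.

An iteration uses the Newton matrices at $z$, at $\bar z$ or $\hat z$, and at $z^+$. Besides inverting them, it solves $O(\log2p)$ systems with them.

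**Lemma 3.1.** *A short prediction always satisfies (3.6), and $\gamma\le96\Phi$.*

*Proof.* We have $\|\zeta_k\theta^k\|_t\le8^{-k}$, so $z^+\in\mathcal F^0$. Moreover,

$$x^+s^+-\omega(t^+)=\bar x\bar s-\omega(t)+\bar x\bar s\sum_{i,k\le M,\ i+k>M}\xi_i\eta_k\theta^{i+k}.$$

The sum has norm at most $M8^{-M}/7\le H^{-6}$. Since $t^+\ge\frac78t$ and $\omega(t^+)\ge\frac78\omega(t)$,

$$\delta(t^+,z^+)\le\tfrac87(2H^{-10}+2H^{-6})\le H^{-4}.$$

Apply Proposition 2.2 at $\bar z$, with $\mu=t/2$ and $h=tf/(16\sqrt nKG\,\bar x\bar s)$. Here $\|\cdot\|_t\le\|\cdot\|_*\le1.5\|\cdot\|_t$, so its hypothesis holds. It gives $\|\zeta_k\|_t\le(32\sqrt nKG)^k$. ∎

**Lemma 3.2.** *Let $\ell=|\log(t^+/t)|\ge C_0\log2p$. If all parameters in the closed interval between $t$ and $t^+$ are $\ell$-regular, then the long prediction is not rejected.*

*Proof.* By continuity, the integer vector of Definition 2.4 is constant on the interval. By (3.3), the quotient (3.4) differs from it by at most $\rho^{1/10}+8H^{-6}<1/2$ in each entry. So this vector is $\sigma$.

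Write $z(t^+)=[\hat x\exp(r);\hat s\exp(-r)]$, where

$$2r=\psi(t^+)-\log(\bar x/\bar s)-\sigma\log(t^+/t).$$

If $i$ is light at $t$, then $|r_i|\le2H^{-10}+\ell\rho^{1/10}\le H^{-4}$, and $\omega_i(t^+)\le2t^+$.

If $i$ is heavy at $t$, then $\sigma_i=0$ by (2.6). Integrating (2.6) and using (3.3) gives $r_i^2\lesssim t/(\rho b_i)$. Since $\omega_i(t^+)/t^+\le2b_i/(\rho t)$,

$$r_i^2\sqrt{\omega_i(t^+)/t^+}\lesssim\rho^{-3/2}\sqrt{t/b_i}\le\rho^{5/2}.$$

In both cases $r_i^2\sqrt{\omega_i(t^+)/t^+}\le H^{-7}$. Hence $\|r^2\|_{t^+}\le H^{-6}$.

We may assume that $\nu(t^+,\hat z)\le H$, since otherwise the iteration is repeated. By (3.5),

$$(z(t^+)-z^+)/\hat z=N_{\hat z}(2\cosh r-2e),$$

and this vector has $\|\cdot\|_{t^+}$-norm at most $2H^{-5}$. Write $x^+=\hat x(e+\xi)$ and $s^+=\hat s(e-\xi)$. Then $\|\xi-(\exp(r)-e)\|_{t^+}\le2H^{-5}$, and so

$$\delta(t^+,z^+)=\|\xi^2\|_{t^+}\le4H^{-6}+8H^{-10}\le H^{-4}.$$

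In particular $\|\xi\|_\infty<1$, which gives $z^+>0$. ∎

From now on, $S(\Gamma)$ denotes the sum of its values on the two legs.

**Theorem 3.3.** *Let (2.1) be sufficient with handicap $\kappa$. Let $w\ge0$, $z^0\in\mathcal F^0$ and $\varepsilon>0$ be arbitrary, and define $\Lambda$ by (2.5). The Corrector–Predictor Algorithm returns $z\in\mathcal F^0$ with $\|xs-w\|\le\varepsilon$. Its number of iterations satisfies each of the following bounds:*

*(a) $O\big(S(\Gamma)\,(\Phi\log(n+\kappa+\Gamma)+\log\Lambda)\big)$, for every $\Gamma\ge1$;*

*(b) $O\big(n^2\,(\Phi\log(n+\kappa+\chi)+\log\Lambda)\big)$;*

*(c) $O(\Phi\Lambda)$.*

*Proof.* Call $|\log(\hat t/t)|$ the *length* of a call of Advance. By Lemma 3.1, a call of length at most one takes $O(\Phi)$ iterations. A call of length $\ell$, together with its descendants, therefore takes $O(\Phi(1+\ell))$ iterations. The two initial calls have length at most $2\Lambda$. This proves termination and (c).

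At the end $t=\exp(-2\Lambda)$. By (3.2) and $\omega(t)\le e$,

$$\|xs-w\|\le\sqrt t\,\delta(t,z)+t\|f\|\le2\sqrt{nt}\le\varepsilon.$$

For (a), put $\ell_0=C_0\log(2p\Gamma)$ and $E=S(\Gamma)$. For (b), put $\ell_0=C_0\log(2p\chi)$ and $E=n^2$.

Fix a leg. The calls at one depth of the recursion have a common length $\ell$, and their intervals have disjoint interiors. Suppose that $\ell\ge\ell_0$. By Lemma 3.2, the interval of each rejected call contains an $\ell$-irregular parameter. Taking one such parameter from every eleventh of these intervals gives an $\ell$-sparse set. By Theorem 2.7 or Theorem 2.8, only $O(E)$ calls are rejected at this depth. So there are $O(E)$ calls at the next depth.

There are $O(\log\Lambda)$ depths. The calls of length at least $\ell_0$ thus account for $O(E\log\Lambda)$ iterations. At the first depth where the length is below $\ell_0$ there are $O(E)$ calls, and with their descendants they take $O(E\Phi\ell_0)$ iterations. ∎

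**Corollary 3.4.** *Under the assumptions of Theorem 3.3, suppose that two polygonal lines, with $T$ segments in total, follow the two legs with width $D$. Then the algorithm stops after*

$$O\big(nT\,(\Phi\log(n+\kappa+D)+\log\Lambda)\big)$$

*iterations.*

*Proof.* Combine Proposition 2.6 with Theorem 3.3(a). ∎

As an example of (b), consider weighted centering with a totally unimodular constraint matrix, with or without a linear objective. Here $\kappa=0$ and $\chi=1$. From any strictly feasible primal–dual point, $O(n^{5/2}\log2n+n^2\log\Lambda)$ iterations suffice, whatever the costs and right-hand sides are.

## 4. Conclusions

For a sufficient wCP with a given strictly feasible point, the cost of path following can be bounded by the number of turns of the path, with only a logarithmic charge for its length $\Lambda$. The resulting method is within the factor given by Corollary 3.4 of every polygonal line that follows the same two legs. Its iteration count is also bounded by a quantity that depends only on the matrices, plus a term that is doubly logarithmic in the weights, the starting point and the accuracy.

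The dependence on $\kappa$ remains polynomial, so we do not obtain a polynomial-time algorithm for all sufficient problems. For linear programs, the methods of [1, 4, 18] terminate exactly and have no term in $\log\Lambda$. We do not know whether the coefficient of that term can be made independent of $n$ for weighted problems.
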